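# An Elementary Error Analysis of Density-Difference Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the finite-sample error bound of Sugiyama et al. (2012) for least-squares density-difference estimation with Gaussian kernels. The existing proof relies on entropy estimates, Sobolev interpolation, peeling, and Talagrand's inequality. In this paper, we replace these tools with a completed square, a Fourier cut-off, and a telescoping sum. For failure probability $4e^{-\tau}$ and sample size $n$, this proves the stated bound, with two of its six terms deleted, whenever $\tau\le\sqrt n$. For larger $\tau$, it proves the bound with $\tau^2$ in place of $\tau$ in one term. A counterexample shows that this correction is unavoidable: the original statement is false when $\tau$ is unrestricted. We also remove the slack from the exponent of the convergence rate.

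**Keywords:** density difference, Gaussian kernel, Besov space, finite-sample error bound, concentration inequality.

## 1 Introduction

When an estimator minimizes an empirical criterion, its error is commonly bounded by comparing the criterion with its expectation uniformly over the model. This requires a measure of the size of the model and, for fast rates, a localization argument. If the criterion is quadratic and the data enter only its linear term, however, the estimator is a sample mean, and it is easier to study that mean directly.

The classical example of such a direct study is the Fourier analysis of *kernel density estimators* (Watson & Leadbetter, 1963), to which penalized estimators are linked through *equivalent kernels* (Silverman, 1984). Closest to our approach, Kazashi and Nobile (2021) analyzed penalized least-squares estimation of a single density by merging the loss and the penalty into one inner product. They bounded the expected error for a density that belongs to the *reproducing kernel Hilbert space* (RKHS).

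In this paper, we apply this viewpoint to the *least-squares density-difference* (LSDD) estimator of Sugiyama et al. (2012). Their main theorem is a high-probability bound for a target that has only Besov smoothness. The only proof we know of is theirs, which adapts the regression analysis of Eberts and Steinwart (2011). We give a short proof whose only ingredient beyond basic analysis and probability is the Fourier formula for the Gaussian RKHS norm. In particular, we derive the required concentration from scratch, following the idea of Rakhlin and Sridharan (2015) that the norm of a random sum can be bounded pathwise by a scalar martingale.

The theorem also needs a correction. It contains a term $\tau/(n^2\lambda)$, where $\lambda$ is the regularization parameter, although its original proof requires $\tau^2/(n^2\lambda)$. We prove the corrected theorem for all values of the parameters, and the uncorrected one for $\tau\le\sqrt n$. We then show that neither the exponent in $\tau^2$ nor the exponent in $\sqrt n$ can be improved.

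Section 2 solves the LSDD problem in closed form and presents the error bound. Section 3 gives the counterexample, and Section 4 concludes. The proofs are completed in Appendices A and B.

## 2 Error Analysis of Density-Difference Estimation

In this section, we write the LSDD estimator as a sample mean and use this form to bound its error.

### 2.1 Problem Formulation and Existing Approach

Let $\{x_i\}_{i=1}^n$ and $\{x_i'\}_{i=1}^n$ be i.i.d. samples from densities $p$ and $p'$ on $\mathbb R^d$. Both densities are bounded by $M$, and the target $f:=p-p'$ has norm less than $c$ in the Besov space $B^\alpha_{2,\infty}$ (Assumption 1 in Appendix A). Let $\mathcal H_\gamma$ be the RKHS of the kernel $\exp(-\|x-x'\|^2/\gamma^2)$. The LSDD estimator is

$$
\widehat f:=\operatorname*{argmin}_{g\in\mathcal H_\gamma}\Big[\|g\|_{L^2}^2-2Q_ng+\lambda\|g\|_{\mathcal H_\gamma}^2\Big],
\qquad Q_ng:=\frac1n\sum_{i=1}^n\big(g(x_i)-g(x_i')\big),
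\tag{1}
$$

and its error is measured by

$$
J(g):=\|g-f\|_{L^2}^2+\lambda\|g\|_{\mathcal H_\gamma}^2 .
$$

Theorem 2 of Sugiyama et al. (2012) makes the following claim. (We refer to the arXiv version throughout, and write $s$ for its exponent $p$.) For $\epsilon>0$ and $s\in(0,1)$, there is a constant $K$, independent of $n\ge1$, $\tau\ge1$, and $\lambda,\gamma>0$, such that

$$
J(\widehat f)\le K\left(\lambda\gamma^{-d}+\gamma^{2\alpha}
+\frac{\gamma^{-(1-s)(1+\epsilon)d}}{\lambda^sn}
+\frac{\gamma^{-\frac{2(1-s)d}{1+s}\left(1+\epsilon+\frac{1-s}4\right)}}{\lambda^{\frac{3s-s^2}{1+s}}n^{\frac2{1+s}}}
+\frac{\tau}{n^2\lambda}+\frac\tau n\right)
\tag{2}
$$

with probability at least $1-4e^{-\tau}$. Taking $\lambda$ and $\gamma$ to be suitable powers of $n$, they deduce that, for any $\rho,\rho'>0$,

$$
J(\widehat f)\le K\big(n^{-\frac{2\alpha}{2\alpha+d}+\rho}+\tau n^{-1+\rho'}\big).
\tag{3}
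$$

Their proof controls an empirical process on the sublevel sets $\{J\le r_0\}$. After Talagrand's inequality is applied, the level $r_0$ must satisfy $\frac{14\tau}{3n}\cdot\frac1{2\sqrt{r_0\lambda}}\le\frac18$. This forces $r_0$ to be at least of order $\tau^2/(n^2\lambda)$, whereas $\tau/(n^2\lambda)$ is substituted there. Section 3 shows that no other argument can avoid the square.

### 2.2 LSDD as a Sample Mean

Write $\mathcal Fg(\omega):=\int g(x)e^{-2\pi\mathrm i\omega^\top x}\,\mathrm dx$. We use the standard fact (Wendland, 2005, Theorem 10.12) that $\mathcal H_\gamma$ consists of the continuous real functions $g\in L^2$ for which

$$
\|g\|_{\mathcal H_\gamma}^2=\int\frac{|\mathcal Fg|^2}{\kappa}\,\mathrm d\omega<\infty,
\qquad \kappa(\omega):=(\sqrt\pi\gamma)^de^{-\pi^2\gamma^2\|\omega\|^2}.
\tag{4}
$$

As in Kazashi and Nobile (2021), we give $\mathcal H_\gamma$ the inner product $\langle\cdot,\cdot\rangle_\lambda$ whose squared norm is

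$$
\|g\|_\lambda^2:=\|g\|_{L^2}^2+\lambda\|g\|_{\mathcal H_\gamma}^2=\int\frac{|\mathcal Fg|^2}{m}\,\mathrm d\omega,
\qquad m:=\frac{\kappa}{\kappa+\lambda}.
$$

Define $\phi_x\in\mathcal H_\gamma$ by $\mathcal F\phi_x(\omega):=m(\omega)e^{-2\pi\mathrm i\omega^\top x}$. Fourier inversion gives

$$
\langle g,\phi_x\rangle_\lambda=g(x),\qquad \|\phi_x\|_\lambda^2=\int m\,\mathrm d\omega=:N .
\tag{5}
$$

The number $N$ plays the role of the *effective dimension* in kernel regression (Caponnetto & De Vito, 2007). For every $q\in(0,1]$, we have $m\le\min\{1,\kappa/\lambda\}\le(\kappa/\lambda)^q$. Integrating this Gaussian function yields

$$
N\le q^{-d/2}(\sqrt\pi\gamma)^{-(1-q)d}\lambda^{-q}\le q^{-d/2}\gamma^{-(1-q)d}\lambda^{-q}.
\tag{6}
$$

By Eq.(5), the objective in Eq.(1) equals $\|g\|_\lambda^2-2\langle g,\frac1n\sum_i(\phi_{x_i}-\phi_{x_i'})\rangle_\lambda$. Its minimizer is therefore

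$$
\widehat f=\frac1n\sum_{i=1}^n\big(\phi_{x_i}-\phi_{x_i'}\big).
\tag{7}
$$

The map $x\mapsto\phi_x$ is bounded and continuous, so $\mathbb E\widehat f$ exists in $\mathcal H_\gamma$, and $\langle g,\mathbb E\widehat f\rangle_\lambda=\int gf\,\mathrm dx$. Hence

$$
J(g)=\|g\|_\lambda^2-2\langle g,\mathbb E\widehat f\rangle_\lambda+\|f\|_{L^2}^2,
$$

which differs from $\|g-\mathbb E\widehat f\|_\lambda^2$ by a constant. We thus have the exact decomposition

$$
J(\widehat f)=\min_{g\in\mathcal H_\gamma}J(g)+\|\widehat f-\mathbb E\widehat f\|_\lambda^2 .
\tag{8}
$$

### 2.3 Theoretical Analysis

It remains to bound the two terms of Eq.(8). We describe the results here and prove them in Appendix A.

#### 2.3.1 Finite-Sample Error Bound

For the first term, we take $g$ to be $f$ with its high frequencies removed. For the second, we add the samples one at a time and follow a smoothed version of the norm. We find that, with probability at least $1-2e^{-\tau}$,

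$$
J(\widehat f)\le K\left(\lambda\gamma^{-d}+\gamma^{2\alpha}
+\frac{\gamma^{-(1-s)(1+\epsilon)d}}{\lambda^sn}
+\frac\tau n+\frac{\tau^2}{n^2\lambda}\,\mathbf 1\{\tau>\sqrt n\}\right).
\tag{9}
$$

For $\tau\le\sqrt n$, this is Eq.(2) without its fourth and fifth terms. For every $\tau\ge1$, it implies Eq.(2) with the fifth term corrected to $\tau^2/(n^2\lambda)$.

#### 2.3.2 Convergence Rate

For a choice of $\lambda$ and $\gamma$ that does not depend on $\tau$, the same estimates give

$$
J(\widehat f)\le K\left(n^{-\frac{2\alpha}{2\alpha+d}}\Big(1+\frac{\tau^2}n\Big)+\frac\tau n\right)
\tag{10}
$$

with probability at least $1-2e^{-\tau}$. For $\tau\le\sqrt n$, this is Eq.(3) with $\rho=\rho'=0$.

## 3 Dependence on the Confidence Level

In this section, we show that Eq.(2) cannot hold for all $\tau$.

### 3.1 A Lower Bound

Let $d=1$, and draw the two samples independently from the uniform density on $[0,1]$. Then $f=0$, so the assumptions hold with $M=1$ for every $\alpha$ and $c$. For $0<\lambda\le\gamma\le1/2$ and $k\in\{1,\dots,n\}$, Appendix B shows that

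$$
\Pr\left[J(\widehat f)\ge\frac{k^2}{15n^2\gamma}\right]>4e^{-\tau}
\qquad\text{for }\tau=k\log\frac4\gamma+3 .
\tag{11}
$$

The reason is that $k$ points of one sample may fall within a single kernel width. At this value of $\tau$, any deterministic bound that holds with probability $1-4e^{-\tau}$ must be at least $k^2/(15n^2\gamma)$.

### 3.2 Necessity of the Correction

Take $\lambda=\gamma$ and $k=n$, and let $n\to\infty$ with $\gamma$ fixed. The third, fourth, and fifth terms of Eq.(2) tend to zero, so Eq.(2) would imply

$$
\frac1{15\gamma}\le K\Big(1+\gamma^{2\alpha}+\log\frac4\gamma\Big).
$$

This fails for small $\gamma$, whatever $K,\alpha,\epsilon,s$ may be. The same contradiction arises if the fifth term is replaced by $\tau^a/(n^2\lambda)$ with any $a<2$.

Eq.(3) is affected too. The tuning prescribed for it has $\lambda=\gamma^{2\alpha+1}$ and $\gamma=n^{-\nu}$, with $\nu$ close to $1/(2\alpha+1)$. For $k=n$, the lower bound is $n^\nu/15$, while the right-hand side of Eq.(3) is $O(n^\rho+n^{\rho'}\log n)$. These are incompatible when $\rho,\rho'<\nu$.

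Finally, take $\lambda=\gamma=1/n$, $\epsilon=1$, and $k=\lceil n^\beta\rceil$ with $1/2<\beta<1$, so that $\tau=O(n^\beta\log n)$. The third and fourth terms of Eq.(2) equal $n^{1-s}$ and $n^{(1-s)(5+s)/(2+2s)}$, and the others are bounded. For $s$ close to $1$, they all grow more slowly than the lower bound $n^{2\beta-1}/15$. Thus, as a statement about all $\epsilon$ and $s$, Eq.(2) does not extend to $\tau\le n^b$ for any $b>1/2$.

## 4 Conclusions

In this paper, we derived the non-parametric error bound for LSDD from the observation that the estimator is a sample mean in a suitable Hilbert space. Its error then splits exactly into a deterministic part and a random part, each of which has an elementary bound. The result has fewer terms than the original theorem and corrects its dependence on the confidence level.

Our analysis, like the original one, concerns minimization over the whole RKHS. The practical version of LSDD uses kernels centered at the samples and is not a sample mean, so it would need a further argument.

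## References

Caponnetto, A., & De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 331–368.

Eberts, M., & Steinwart, I. (2011). Optimal learning rates for least squares SVMs using Gaussian kernels. *Advances in Neural Information Processing Systems 24*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3, 100–118.

Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Kazashi, Y., & Nobile, F. (2021). Density estimation in RKHS with application to Korobov spaces in high dimensions. arXiv:2108.12699.

Lin, H., & Reimherr, M. (2025). Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.

Lin, Y., & Brown, L. D. (2004). Statistical properties of the method of regularization with periodic Gaussian reproducing kernel. *Annals of Statistics*, 32, 1723–1743.

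Rakhlin, A., & Sridharan, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Annals of Statistics*, 12, 898–916.

Sugiyama, M., Kanamori, T., Suzuki, T., du Plessis, M. C., Liu, S., & Takeuchi, I. (2012). Density-difference estimation. arXiv:1207.0099.

Titchmarsh, E. C. (1937). *Introduction to the theory of Fourier integrals*. Oxford University Press.

Watson, G. S., & Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Annals of Mathematical Statistics*, 34, 480–491.

Wendland, H. (2005). *Scattered data approximation*. Cambridge University Press.

Zhang, J., & Cutkosky, A. (2022). Parameter-free regret in high probability with heavy tails. arXiv:2210.14355.

## A Technical Details of the Error Analysis in Section 2.3

Let $\Delta_vg:=g(\cdot+v)-g$, let $\alpha\ge0$, and put $r:=\lfloor\alpha\rfloor+1$. We work under the same conditions as Sugiyama et al. (2012).

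**Assumption 1.** *The densities satisfy $\|p\|_\infty\le M$ and $\|p'\|_\infty\le M$, and their difference $f$ satisfies*

$$
\|f\|_{L^2}+\sup_{t>0}\Big(t^{-\alpha}\sup_{\|v\|\le t}\|\Delta_v^rf\|_{L^2}\Big)<c .
$$

**Theorem 2.** *Let Assumption 1 hold, and let $\epsilon>0$ and $s\in(0,1)$. There is a constant $K$, depending only on $M,c,d,\epsilon,s$, such that for every $n\ge1$, $\tau\ge1$, $\lambda>0$, and $\gamma>0$, Eq.(9) holds with probability at least $1-2e^{-\tau}$.*

*Proof.* **The first term of Eq.(8).** For $h>0$, let $B$ be the cube $\{\omega:\max_j|\omega_j|\le1/(\pi h)\}$, and define $f_0\in\mathcal H_\gamma$ by $\mathcal Ff_0:=\mathbf 1_B\,\mathcal Ff$. On $B$ we have $\kappa\ge\gamma^de^{-d\gamma^2/h^2}$, so Eq.(4) gives

$$
\|f_0\|_{\mathcal H_\gamma}^2\le c^2\gamma^{-d}e^{d\gamma^2/h^2}.
$$

If $\omega\notin B$, then $\pi h|\omega_j|>1$ for some $j$. For this $j$, Jensen's inequality gives

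$$
\frac1h\int_0^h|e^{2\pi\mathrm it\omega_j}-1|^{2r}\,\mathrm dt
\ge\left(2-\frac{\sin(2\pi h\omega_j)}{\pi h\omega_j}\right)^r\ge1 .
$$

With $e_j$ the $j$-th unit vector, $\Delta^r_{te_j}$ multiplies the Fourier transform by $(e^{2\pi\mathrm it\omega_j}-1)^r$. Plancherel's theorem therefore yields

$$
\|f_0-f\|_{L^2}^2=\int_{B^{\mathrm c}}|\mathcal Ff|^2\,\mathrm d\omega
\le\sum_{j=1}^d\frac1h\int_0^h\|\Delta_{te_j}^rf\|_{L^2}^2\,\mathrm dt\le dc^2h^{2\alpha}.
$$

Consequently, for every $h>0$,

$$
\min_gJ(g)\le J(f_0)\le c^2\big(dh^{2\alpha}+\lambda\gamma^{-d}e^{d\gamma^2/h^2}\big).
\tag{12}
$$

**The second term of Eq.(8).** The vectors $\xi_i:=\phi_{x_i}-\mathbb E\phi_{x_i}$ are independent and centered. By Eq.(5), for every fixed $g\in\mathcal H_\gamma$,

$$
\|\xi_i\|_\lambda\le2\sqrt N,\qquad
\mathbb E\langle g,\xi_i\rangle_\lambda^2=\operatorname{Var}g(x_i)\le M\|g\|_{L^2}^2\le M\|g\|_\lambda^2 .
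\tag{13}
$$

Set $S_0:=0$ and

$$
S_i:=S_{i-1}+\xi_i,\qquad R_i:=\sqrt{nN+\|S_i\|_\lambda^2},\qquad
D_i:=\Big\langle\frac{S_{i-1}}{R_{i-1}},\xi_i\Big\rangle_\lambda .
$$

Since $2R_{i-1}R_i\le R_{i-1}^2+R_i^2$ and $R_{i-1}\ge R_0=\sqrt{nN}$, we have

$$
R_i-R_{i-1}\le\frac{R_i^2-R_{i-1}^2}{2R_{i-1}}
=D_i+\frac{\|\xi_i\|_\lambda^2}{2R_{i-1}}\le D_i+2\sqrt{\frac Nn}.
$$

Summing over $i$ gives

$$
\|S_n\|_\lambda\le R_n\le3\sqrt{nN}+\sum_{i=1}^nD_i .
\tag{14}
$$

The vector $S_{i-1}/R_{i-1}$ has norm at most one and depends only on $x_1,\dots,x_{i-1}$. Conditionally on these points, Eq.(13) shows that $D_i$ has mean zero, second moment at most $M$, and absolute value at most $2\sqrt N$. Define $t>0$ by $1/t:=2\sqrt N+\sqrt{nM/\tau}$. Because $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb E\big[e^{tD_i}\mid x_1,\dots,x_{i-1}\big]\le1+Mt^2,
\qquad\text{and hence}\qquad
\mathbb E\,e^{t\sum_iD_i}\le e^{nMt^2}.
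$$

By Markov's inequality, $\sum_iD_i\le nMt+\tau/t$ with probability at least $1-e^{-\tau}$. On this event, Eq.(14) gives

$$
\|S_n\|_\lambda\le3\sqrt{nN}+2\sqrt{nM\tau}+2\tau\sqrt N .
$$

The same bound applies to the sum $S_n'$ formed from the second sample, and $\widehat f-\mathbb E\widehat f=(S_n-S_n')/n$ by Eq.(7). A union bound and the Cauchy–Schwarz inequality show that, with probability at least $1-2e^{-\tau}$,

$$
\|\widehat f-\mathbb E\widehat f\|_\lambda^2\le68\left(\frac Nn+\frac{M\tau}n+\frac{N\tau^2}{n^2}\right).
\tag{15}
$$

**Combining the two terms.** Insert Eq.(12) with $h=\gamma$ and Eq.(15) into Eq.(8). To bound $N$, put $\theta:=1/(1+\epsilon(1-s))\in(0,1)$ and $q:=\theta s$. Then $1-q=\theta(1-s)(1+\epsilon)$, and Eq.(6) gives

$$
N\le q^{-d/2}\left(\frac{\gamma^{-(1-s)(1+\epsilon)d}}{\lambda^s}\right)^{\theta}
\le q^{-d/2}\left(1+\frac{\gamma^{-(1-s)(1+\epsilon)d}}{\lambda^s}\right).
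$$

As $\tau\ge1$, the term $N/n$ is covered by the third and fourth terms of Eq.(9). The term $N\tau^2/n^2$ is at most $N/n$ if $\tau\le\sqrt n$. Otherwise, it is at most $\tau^2/(n^2\lambda)$, by Eq.(6) with $q=1$. This proves Eq.(9). ∎

To obtain the convergence rate, we choose

$$
h:=n^{-\frac1{2\alpha+d}},\qquad \ell:=1+\log n,\qquad \gamma:=h\sqrt\ell,\qquad \lambda:=\gamma^de^{-(d+1)\ell}.
$$

**Corollary 3.** *Let Assumption 1 hold, and choose $\gamma$ and $\lambda$ as above. There is a constant $K$, depending only on $M,c,d$, such that for every $n\ge1$ and $\tau\ge1$, Eq.(10) holds with probability at least $1-2e^{-\tau}$.*

*Proof.* The right-hand side of Eq.(12) equals $c^2(dh^{2\alpha}+e^{-\ell})$, and $e^{-\ell}\le\tau/n$. Eq.(6) with $q=1/\ell$ gives $N\le e^{d+1}h^{-d}=e^{d+1}nh^{2\alpha}$. The claim now follows from Eqs.(8) and (15). ∎

Exact rates for Gaussian kernels with a very small regularization parameter were obtained earlier in the white-noise model (Lin & Brown, 2004) and in regression (Lin & Reimherr, 2025). Corollary 3 is an analogue for density differences.

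In comparison with the proof of Sugiyama et al. (2012), the identity (8) removes the need for localization and peeling, and the Gaussian integral (6) replaces the entropy and interpolation estimates. The cut-off $f_0$ replaces the three approximation lemmas that they take from Eberts and Steinwart (2011). Bounding a Fourier tail by differences, as we did for $f_0$, is classical (see Titchmarsh, 1937).

The telescoping sum (14) replaces Talagrand's inequality. A concentration inequality that uses only $\|\xi_i\|_\lambda$ would not suffice here, since it would produce $N\tau/n$ where the theorem needs $M\tau/n$. Inequalities of the form (15) are not new: they follow from Talagrand's inequality, and Janz (2026) gives related bounds for martingales. Eq.(14) is a variant of the pathwise inequality that Rakhlin and Sridharan (2015) derive from online gradient descent, and Zhang and Cutkosky (2022) use a similar reduction to scalars.

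## B Derivation of Eq.(11)

Let $g(x):=e^{-x^2/\gamma^2}$. This is the kernel function centered at the origin, so $\|g\|_{\mathcal H_\gamma}=1$ and $\|g\|_\lambda^2=\gamma\sqrt{\pi/2}+\lambda\le2.4\gamma$. Since $f=0$ and $\langle g,\widehat f\rangle_\lambda=Q_ng$, the Cauchy–Schwarz inequality gives

$$
J(\widehat f)=\|\widehat f\|_\lambda^2\ge\frac{(Q_ng)^2}{2.4\gamma}.
$$

With probability $(\gamma/4)^k$, we have $x_i\le\gamma/2$ and $x_i'\ge1/2$ for all $i\le k$. Because $\gamma\le1/2$, each of these pairs then satisfies

$$
g(x_i)-g(x_i')\ge e^{-1/4}-e^{-1}>0.4 .
$$

The remaining sum $\sum_{i>k}(g(x_i)-g(x_i'))$ is independent of this event and symmetric about zero, so it is non-negative with probability at least $1/2$. When both events occur, $Q_ng\ge0.4k/n$, and thus $J(\widehat f)\ge k^2/(15n^2\gamma)$. This has probability at least

$$
\tfrac12(\gamma/4)^k>4e^{-3}(\gamma/4)^k=4e^{-\tau},
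$$

which establishes Eq.(11). ∎
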